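# On the Realizability of the Transform-Learning NMF Model with Overlapping Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—The identifiability of transform-learning non-negative matrix factorization (TL-NMF) rests on the assumption that one orthogonal transform diagonalizes all frame covariances, with an NMF structure on the diagonals. We study when half-overlapping frames can meet this assumption. For positive variances and a dictionary of full column rank $K$, the activations that some signal can realize form a set of positive measure if and only if there are at most $\lfloor 3K/2\rfloor+1$ frames. We then bound the likelihood gap from below, uniformly over signals and transforms. The bound applies to stationary ergodic models whose relative prediction errors are bounded, non-negatively correlated, and present in more than half of the bins. For the rectangular window and small errors in all bins, its constant is optimal. We also characterize the jointly diagonalizable mixtures of harmonic notes with positive envelopes and linearly independent partials.**

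***Index Terms*—NMF, transform learning, identifiability, overlapping frames, joint diagonalization.**

## I. Introduction

Transform-learning NMF [1] cuts a signal into half-overlapping frames and estimates an orthogonal transform together with an NMF of the resulting spectrogram. Zhang, Soubies, and Févotte [2] proved that the expected likelihood of the Gaussian composite model (GCM) identifies row-spaces of the true transform. They observed that overlap rules out independent frames. Their proof therefore uses only a moment condition on each frame, and they left open the general analysis of this condition for mixtures of notes. The same condition underlies their finite-sample comparison of TL-NMF with joint diagonalization [3].

Overlap is known to impose linear constraints on short-time coefficients. These consistency constraints have been used for signal reconstruction [4], Wiener filtering [5], and blind source separation [6]. To our knowledge, it has not been determined which NMF *variances* they allow when the transform is free.

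In this work, we show that overlap severely restricts the moment condition of [2], whatever the transform. Section II-B gives the exact number of frames beyond which almost no activations are realizable. Section II-C bounds how closely any signal can approach a model with unpredictable activations. Section II-D exhibits ground truths that TL-NMF recovers from no signal with the prescribed spectrogram. Section III treats the harmonic mixtures of [2].

*Notations:* The $n$-th column of $\mathbf X$ is $\mathbf x_n$, and $(\mathbf x;\mathbf x')$ stacks two vectors. The four half-size blocks of $\mathbf X$ are $\mathbf X^{11},\dots,\mathbf X^{22}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. On symmetric matrices, $(\cdot)_+$ and $\max(\mathbf I,\cdot)$ act on the eigenvalues.

## II. Transform Learning NMF with Overlapping Frames

### A. Model and Overlap Constraint

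Let $M=2L$. A *signal* is a centered random vector $\mathbf y=(\mathbf z_1;\dots;\mathbf z_{N+1})$ with finite variance and blocks $\mathbf z_n\in\mathbb R^L$. Its frames are
$$\mathbf y_n=\mathbf A(\mathbf z_n;\mathbf z_{n+1}),\qquad \mathbf A=\mathrm{Diag}(\mathbf a),$$
where the window $\mathbf a$ has no zero entry. (A zero entry would make every frame covariance singular.) Let $\boldsymbol\Sigma_n=\mathbb E(\mathbf y_n\mathbf y_n^\top)$.

Consider an orthogonal $\boldsymbol\Phi$ and non-negative matrices $\mathbf W\in\mathbb R_+^{M\times K}$, $\mathbf H\in\mathbb R_+^{K\times N}$ such that $\mathbf V=\mathbf{WH}$ is positive. The objective of [2] is
$$c(\boldsymbol\Phi,\mathbf W,\mathbf H)=\frac12\sum_{m,n}\left(\frac{[\boldsymbol\Phi\boldsymbol\Sigma_n\boldsymbol\Phi^\top]_{mm}}{v_{mn}}+\log v_{mn}\right).$$
The identifiability theorem of [2] assumes a ground truth such that
$$\boldsymbol\Phi\boldsymbol\Sigma_n\boldsymbol\Phi^\top=\mathrm{Diag}(\mathbf v_n),\qquad 1\le n\le N.\tag{1}$$

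Let $(\mathbf p_m;\mathbf q_m)$ be the $m$-th column of $\mathbf A^{-1}\boldsymbol\Phi^\top$, and set
$$\mathcal P(\mathbf v)=\sum_m v_m\mathbf p_m\mathbf p_m^\top,\qquad \mathcal Q(\mathbf v)=\sum_m v_m\mathbf q_m\mathbf q_m^\top.$$
Condition (1) says that $\mathbf S_n=\mathrm{Cov}(\mathbf z_n;\mathbf z_{n+1})$ equals
$$\mathbf F_n=\mathbf A^{-1}\boldsymbol\Phi^\top\mathrm{Diag}(\mathbf v_n)\boldsymbol\Phi\mathbf A^{-1},$$
whose diagonal blocks are $\mathcal P(\mathbf v_n)$ and $\mathcal Q(\mathbf v_n)$. The next lemma is a standard case of positive definite completion [7].

**Lemma 1.** *Positive definite matrices $\mathbf S_1,\dots,\mathbf S_N$ arise from a signal if and only if $\mathbf S_n^{22}=\mathbf S_{n+1}^{11}$ for $n<N$. In particular, some signal satisfies (1) if and only if*
$$\mathcal Q(\mathbf v_n)=\mathcal P(\mathbf v_{n+1}),\qquad 1\le n<N.\tag{2}$$

Indeed, both blocks must equal $\mathrm{Cov}(\mathbf z_{n+1})$. Conversely, draw $\mathbf z_1\sim\mathcal N(\mathbf 0,\mathbf S_1^{11})$, and then each $\mathbf z_{n+1}$ from its conditional law given $\mathbf z_n$ under $\mathcal N(\mathbf 0,\mathbf S_n)$.

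### B. Exact Realizability

NMF treats the activations as free parameters. We ask how many of them can occur when the transform, the dictionary, and the signal may all be chosen to suit them.

**Definition 1.** *A matrix $\mathbf H\in\mathbb R_+^{K\times N}$ is realizable if (1) holds for some signal, some orthogonal $\boldsymbol\Phi$, and some $\mathbf W\in\mathbb R_+^{M\times K}$ of rank $K$ with $\mathbf{WH}$ positive.*

**Theorem 1.** *Fix any window and any $K\le M$.*

*(a) If $N\le\lfloor 3K/2\rfloor+1$, the realizable matrices contain a non-empty open set.*

*(b) Otherwise, they lie in the zero set of a non-zero polynomial that depends only on $K$ and $N$.*

The proof is in Appendix A. For $K=2$, as in the experiments of [2], almost no activation matrix with five or more frames is realizable, whatever the frame length.

### C. A Lower Bound on the Likelihood Gap

One may hope that (1) can still hold to arbitrary accuracy. We measure accuracy with the objective itself. For $k\times k$ covariances, let
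$$\mathrm{KL}(\mathbf S|\mathbf F)=\tfrac12\big(\mathrm{tr}(\mathbf F^{-1}\mathbf S)-\log\det(\mathbf F^{-1}\mathbf S)-k\big).$$
The *likelihood gap* per frame is
$$d_N=\frac1N\Big(c(\boldsymbol\Phi,\mathbf W,\mathbf H)-\frac12\sum_n(M+\log\det\boldsymbol\Sigma_n)\Big)=\frac1N\sum_n\mathrm{KL}(\mathbf S_n|\mathbf F_n).$$
It lies in $[0,\infty]$ and vanishes exactly when (1) holds.

Fix $\mathbf W$, and let $(\mathbf h_n)_{n\in\mathbb Z}$ be stationary, ergodic, and integrable, with $\mathbf v_n=\mathbf W\mathbf h_n$ positive. Write $\mathbb E_n$ for the expectation given $(\mathbf h_j)_{j\le n}$. Define the prediction $\hat{\mathbf v}_n=\mathbb E_{n-1}\mathbf v_n$ and its relative error $\eta_{mn}=v_{mn}/\hat v_{mn}-1$. We assume that, almost surely,

- **(A1)** $|\eta_{mn}|\le\delta$ for all $m$;
- **(A2)** $\mathbb E_{n-1}(\eta_{mn}\eta_{m'n})\ge0$ for all $m,m'$;
- **(A3)** $\mathbb E_{n-1}(\eta_{mn}^2)\ge\sigma^2>0$ for at least $B$ bins $m$.

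Since $\mathbf W\ge0$, each $\eta_{mn}$ is a convex combination of the relative prediction errors of the activations. Hence (A2) holds whenever the activations are conditionally uncorrelated, as they are for independent sources. If, in addition, their relative errors have conditional variance at least $\sigma_0^2$, then (A3) holds with $B=M$ and $\sigma^2=\sigma_0^2/K$.

**Theorem 2.** *Assume (A1)–(A3) with $B>L$. For any window, almost surely,*
$$\liminf_{N\to\infty}\ \inf_{\boldsymbol\Phi,\,\mathbf y}\ d_N\ \ge\ \frac{\sigma^2}{(1+3\delta)^2}\cdot\frac{(B-L)^2}{8B}.\tag{3}$$
*The infimum is over all orthogonal transforms and all signals. Both may depend on the whole activation sequence.*

The proof is in Appendix B. For $B=M$ and small $\delta$, the gap is at least about $\sigma^2/32$ per time-frequency coefficient. This constant cannot be improved.

**Proposition 1.** *Let the window be rectangular and let $B/(B-L)$ be a positive even integer, as when $B=M$. For every $\epsilon>0$, there are a model satisfying (A1)–(A3), a transform, and signals for which $\limsup_N d_N$ is almost surely at most $1+\epsilon$ times the right side of (3).*

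The proof is in Appendix C.

*Illustration:* One example shows that neither (A2) nor $B>L$ can be dropped. Take the rectangular window and the transform
$$(\mathbf z_n;\mathbf z_{n+1})\mapsto(\mathbf z_{n+1}+\mathbf z_n;\ \mathbf z_{n+1}-\mathbf z_n)/\sqrt2 .$$
Let $b_n$ be i.i.d. uniform on $\{1,2\}$ and let $\gamma>2$. Give the $L$ sums the variance $\gamma-b_n$ and the $L$ differences the variance $b_n$. Both sides of (2) equal $\gamma\mathbf I/2$, so some signal has $d_N=0$. This model satisfies (A1) and (A3) with $B=M$, but its errors are negatively correlated.

Now keep the signal and replace $\gamma-b_n$ by $\gamma$ in the model. Then (A1)–(A3) hold with $B=L$ and with $\sigma,\delta$ independent of $\gamma$. Yet $d_N=O(\gamma^{-2})$.

### D. Consequence for Identifiability

A natural response to Theorem 1 is to keep only the diagonal part of (1). The next result shows that some ground truths are then never recovered. Let $E_n=\sum_m v_{mn}$ be the frame energy, and measure the non-flatness of the spectrum by
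$$f_n=\log(E_n/M)-\frac1M\sum_m\log v_{mn}\ \ge 0.$$

**Proposition 2.** *Let the window be rectangular, and suppose that the positive matrix $\mathbf V$ satisfies*
$$\sum_{n<N}\frac{(E_{n+1}-E_n)^2}{E_n^2+E_{n+1}^2}>4\sum_{n\le N}f_n.\tag{4}$$
*Consider any orthogonal $\bar{\boldsymbol\Phi}$ and any signal with $[\bar{\boldsymbol\Phi}\boldsymbol\Sigma_n\bar{\boldsymbol\Phi}^\top]_{mm}=v_{mn}$ for all $m,n$. For $K\ge2$, no global minimizer of $c$ has a transform equal to $\bar{\boldsymbol\Phi}$ up to a signed row permutation.*

The proof is in Appendix D. Condition (4) is open and is compatible with distinct rows, the case in which [2] identifies every atom under (1).

For example, let $\bar{\boldsymbol\Phi}$ be the type-II DCT, whose atoms have equal energy in both halves and distinct magnitude responses. White noise with block-wise gains has $f_n=0$, so it satisfies (4) when $E_n$ is not constant. Adding a weak random-phase sinusoid of generic frequency preserves (4) and yields a rank-two $\mathbf V$ with distinct rows.

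## III. Harmonic Source Mixtures

*a) Setting:* The mixtures studied in [2] have the form
$$\mathbf y(t)=\sum_{i=1}^I\sum_{r=1}^R b_{i,r}\cos\big(r(\omega_it+\theta_i)\big)\,g_i(t),$$
with $b_{i,r}>0$, positive envelopes $g_i$, and independent uniform phases $\theta_i$. For a partial $j=(i,r)$ with $1\le|r|\le R$, define $\mathbf u_{jn}\in\mathbb C^M$ by
$$\mathbf u_{jn}(m)=\tfrac12 b_{i,|r|}\,\mathbf a(m)\,g_i(m+(n-1)L)\,e^{\mathrm ir\omega_im}.$$
Averaging over the phases gives $\boldsymbol\Sigma_n=\sum_j\mathbf u_{jn}\mathbf u_{jn}^*$.

We call the partials *linearly independent* if the spaces $U_j=\mathrm{span}\{\mathbf u_{jn}\}_n$ are in direct sum. This holds, for instance, if the $2RI$ frequencies $r\omega_i$ are distinct modulo $2\pi$, each envelope is a polynomial of degree less than $D$ on each block, and $L\ge2RID$. The reason is that a non-zero exponential polynomial of order at most $L$ cannot vanish at $L$ consecutive integers.

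*b) Result:* In this section, zero variances are allowed.

**Theorem 3.** *Let $N\ge2$ and let the partials be linearly independent. An orthogonal transform diagonalizes all the $\boldsymbol\Sigma_n$ if and only if both of the following hold.*

*(i) There are $\rho_i>0$ such that $g_i(t+L)=\rho_ig_i(t)$ for $1\le t\le NL$.*

*(ii) $\mathbf u_{j1}\perp\mathbf u_{j'1}$ whenever $j$ and $j'$ belong to sources with different $\rho_i$.*

The proof is in Appendix E. Such notes must be steady or exponential from one frame to the next, so an attack followed by a decay is excluded.

The exact example in [2, Eq. (11)] falls outside Theorem 3, because its sources share their frequencies. It is nonetheless just as rigid. It requires $\mathbf a(m)g_i(m+nL)$ to be independent of $m$. Comparing two frames on a shared sample gives $\rho_i=\mathbf a(m)/\mathbf a(m+L)$ for every source, so its variance matrix has rank one.

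## IV. Conclusion

With half-overlapping frames, the hypothesis that makes TL-NMF identifiable fails for almost all activations beyond $\lfloor 3K/2\rfloor+1$ frames, for dictionaries of rank $K$. Under (A1)–(A3) with $B>M/2$, no transform or signal closes the likelihood gap. The bound is quadratic in the prediction error, which is consistent with the good separation reported in [2] for slowly varying envelopes. The optimal constant for a given tapered window, or for large prediction errors, remains open.

## Appendix

### A. Proof of Theorem 1

Consider the linear system in $(\boldsymbol\alpha,\boldsymbol\beta)\in\mathbb R^K\times\mathbb R^K$
$$\boldsymbol\alpha^\top\mathbf h_n=\boldsymbol\beta^\top\mathbf h_{n+1},\qquad1\le n<N.\tag{5}$$
Deleting the last frame preserves realizability. It therefore suffices to treat the extreme value of $N$ in each part. Let $k=\lfloor K/2\rfloor$, and let $\mathbf e_j$ denote the standard basis vectors.

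**Part (a).** Let $N=\lfloor3K/2\rfloor+1$. For $\mathbf s_n\in\mathbb R^k$, set $\mathbf h_n=(\mathbf s_n;\mathbf s_{n+1})$, and append an entry $1$ if $K$ is odd.

The equations (5) are independent exactly when the $N-1$ vectors $(\mathbf s_n;\mathbf s_{n+1};\mathbf s_{n+2})$, with the same appended entry, are independent. This is the case when $\mathbf s_{3j}=\mathbf e_j$ for $j\le k$ and all other $\mathbf s_n$ vanish. It thus holds generically, and in particular for some positive $\mathbf s_n$. Call the resulting matrix $\mathbf H_0$.

For $\mathbf H_0$, system (5) has the solutions $(\mathbf e_{k+j},\mathbf e_j)$ for $j\le k$, and also $(\mathbf e_K,\mathbf e_K)$ if $K$ is odd. These are $\lceil K/2\rceil$ solutions whose halves together span $\mathbb R^K$.

Let $\mathbf T=\mathbf I+\epsilon\mathbf{11}^\top$, with $\epsilon>0$ so small that $\mathbf H_1=\mathbf T^{-1}\mathbf H_0$ is positive. Multiplying both halves of each solution by $\mathbf T$ gives positive solutions for $\mathbf H_1$. The equations remain independent, so their solution space varies continuously near $\mathbf H_1$. Hence every $\mathbf H$ near $\mathbf H_1$ admits positive solutions $(\boldsymbol\alpha_l,\boldsymbol\beta_l)$, $l\le\lceil K/2\rceil$, whose halves span $\mathbb R^K$.

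Since $\lceil K/2\rceil\le L$, we can repeat solutions to obtain a list of length $L$. Take $\boldsymbol\Phi=\mathbf I$, and let rows $l$ and $L+l$ of $\mathbf W$ be $\mathbf a(l)^2\boldsymbol\beta_l^\top$ and $\mathbf a(L+l)^2\boldsymbol\alpha_l^\top$. Then $\mathbf W$ is positive and has rank $K$, and (2) reduces to (5). So $\mathbf H$ is realizable.

**Part (b).** Let $N=\lfloor3K/2\rfloor+2\le 2K+1$. We use two properties of $\mathbf H$.

1. The equations (5) are independent. Their solution space then has dimension $d=\lceil K/2\rceil-1$.
2. If $(\boldsymbol\alpha,\boldsymbol\beta)$ and $(\boldsymbol\beta,\boldsymbol\beta')$ both solve (5), then $\boldsymbol\alpha=\boldsymbol\beta=\boldsymbol\beta'=\mathbf0$.

Each property says that a matrix depending linearly on $\mathbf H$ has full rank. It thus holds off the zero set of a non-zero polynomial as soon as it holds for one $\mathbf H$.

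For Property 1, take $\mathbf h_{2j}=\mathbf e_j$ and $\mathbf h_n=\mathbf0$ for odd $n$. For Property 2, put $\mathbf h_n=\mathbf0$ on $Z=\{1,4,\dots,3k+1\}\cup\{N\}$, and put $\mathbf e_1,\dots,\mathbf e_K$ at the $K$ other indices. Each $n\notin Z$ has a neighbor in $Z$, so
$$\boldsymbol\alpha^\top\mathbf h_{n-1}=\boldsymbol\beta^\top\mathbf h_n=\boldsymbol\beta'^\top\mathbf h_{n+1}=0.$$
This gives $\boldsymbol\beta=\mathbf0$, and (5) then gives $\boldsymbol\alpha=\boldsymbol\beta'=\mathbf0$.

Suppose that $\mathbf H$ has both properties and is realizable. For a symmetric $\boldsymbol\Theta\in\mathbb R^{L\times L}$, define
$$\boldsymbol\alpha(\boldsymbol\Theta)=\big(\mathrm{tr}\,\boldsymbol\Theta\mathcal Q(\mathbf w_j)\big)_{j\le K},\qquad\boldsymbol\beta(\boldsymbol\Theta)=\big(\mathrm{tr}\,\boldsymbol\Theta\mathcal P(\mathbf w_j)\big)_{j\le K}.$$
By (2), this pair solves (5). All these vectors therefore span a space of dimension at most $2d<K$. Choose $\mathbf x\ne\mathbf0$ orthogonal to that space. Then $\mathcal P(\mathbf{Wx})=\mathcal Q(\mathbf{Wx})=\mathbf0$, that is,
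$$\boldsymbol\Phi^\top\mathrm{Diag}(\mathbf{Wx})\boldsymbol\Phi=\begin{pmatrix}\mathbf0&\mathbf C\\\mathbf C^\top&\mathbf0\end{pmatrix}.$$
Here $\mathbf C\neq\mathbf0$ because $\mathbf W$ has rank $K$.

Since $\boldsymbol\Phi$ is orthogonal, this matrix commutes with $\mathbf G_j=\boldsymbol\Phi^\top\mathrm{Diag}(\mathbf w_j)\boldsymbol\Phi$. Thus $\mathbf G_j^{11}\mathbf C=\mathbf C\mathbf G_j^{22}$, and
$$\mathrm{tr}(\mathbf{CC}^\top\mathbf G_j^{11})=\mathrm{tr}(\mathbf C^\top\mathbf C\mathbf G_j^{22}).$$
In other words, $\boldsymbol\beta(\boldsymbol\Theta)=\boldsymbol\alpha(\boldsymbol\Theta')$ for $\boldsymbol\Theta=\mathbf A^{11}\mathbf{CC}^\top\mathbf A^{11}$ and $\boldsymbol\Theta'=\mathbf A^{22}\mathbf C^\top\mathbf C\mathbf A^{22}$. Property 2 forces $\boldsymbol\beta(\boldsymbol\Theta)=\mathbf0$. But $\boldsymbol\beta(\boldsymbol\Theta)^\top\mathbf h_1=\mathrm{tr}\,\boldsymbol\Theta\mathcal P(\mathbf v_1)>0$, because $\mathcal P(\mathbf v_1)\succ0$. This is a contradiction. □

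### B. Proof of Theorem 2

We derive two lower bounds that do not involve the signal, and then combine them. Expectations are over the activations.

Fix $\boldsymbol\Phi$. Frames $n-1$ and $n$ assign to $\mathbf z_n$ the covariances $\mathbf X_n=\mathcal Q(\mathbf v_{n-1})$ and $\mathbf Y_n=\mathcal P(\mathbf v_n)$. Let $\hat{\mathbf Y}_n=\mathcal P(\hat{\mathbf v}_n)$, and set
$$\mathbf J_n=\mathbf X_n^{-1/2}\mathbf Y_n\mathbf X_n^{-1/2},\qquad e_n=\mathrm{tr}(\mathbf I-\mathbf J_n)_+\in[0,L].$$
Define $\hat{\mathbf J}_n$ and $\hat e_n$ in the same way from $\hat{\mathbf Y}_n$. Since $\mathrm{tr}(\cdot)_+$ is convex, conditional Jensen gives $\mathbb E\hat e_n\le\bar e:=\mathbb Ee_n$.

**Step 1: A bound from the shared block.** Let $\mu_i$ be the eigenvalues of $\mathbf J_n$. Marginalization decreases KL, so
$$\mathrm{KL}(\mathbf S_{n-1}|\mathbf F_{n-1})+\mathrm{KL}(\mathbf S_n|\mathbf F_n)\ge\min_{\mathbf P}\big[\mathrm{KL}(\mathbf P|\mathbf X_n)+\mathrm{KL}(\mathbf P|\mathbf Y_n)\big]=\sum_i\log\frac{1+\mu_i}{2\sqrt{\mu_i}}.$$
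The minimum is attained at $\mathbf P=2(\mathbf X_n^{-1}+\mathbf Y_n^{-1})^{-1}$. Moreover,
$$\log\frac{1+\mu}{2\sqrt\mu}=-\frac12\log\Big(1-\Big(\frac{1-\mu}{1+\mu}\Big)^2\Big)\ge\frac{(1-\mu)_+^2}{8}.$$
Applying Cauchy–Schwarz and summing over $n$, we get
$$Nd_N\ge\frac1{16L}\sum_{n=2}^Ne_n^2.\tag{6}$$

**Step 2: A dual bound.** We use standard log-determinant duality. If $\boldsymbol\Lambda$ is symmetric and $\mathbf F^{-1}-\boldsymbol\Lambda\succ0$, then
$$\mathrm{KL}(\mathbf S|\mathbf F)\ge\tfrac12\mathrm{tr}(\boldsymbol\Lambda\mathbf S)+\tfrac12\log\det(\mathbf I-\mathbf F^{1/2}\boldsymbol\Lambda\mathbf F^{1/2}),\tag{7}$$
because the difference is $\mathrm{KL}(\mathbf S|(\mathbf F^{-1}-\boldsymbol\Lambda)^{-1})$.

Let $\mathbf R_n=\mathbf X_n^{1/2}\max(\mathbf I,\hat{\mathbf J}_n)\mathbf X_n^{1/2}$. This matrix is known at time $n-1$ and dominates both $\mathbf X_n$ and $\hat{\mathbf Y}_n$. Put $\kappa=(1+\delta)^2$, $t=1/(2\kappa)$, and
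$$\mathbf Z_n=\mathbf R_n^{-1/2}(\mathbf Y_n-\hat{\mathbf Y}_n)\mathbf R_n^{-1/2},\qquad\boldsymbol\Theta_n=t\,\mathbf R_n^{-1/2}\mathbf Z_n\mathbf R_n^{-1/2}.$$
Then $\mathbb E_{n-1}\mathbf Z_n=\mathbf0$, and $\|\mathbf Z_n\|\le\delta$ by (A1).

Take $\boldsymbol\Lambda_n=(-\boldsymbol\Theta_n)\oplus\boldsymbol\Theta_{n+1}$. Write $\mathbf T_n=\mathbf F_n^{1/2}\boldsymbol\Lambda_n\mathbf F_n^{1/2}=\mathbf T_n'+\mathbf T_n''$, with one term for each block of $\boldsymbol\Lambda_n$. We have $\mathbf F_n^{11}\preceq(1+\delta)\mathbf R_n$ and $\mathbf F_n^{22}\preceq\mathbf R_{n+1}$. Hence
$$\|\mathbf T_n'\|\le t(1+\delta)\|\mathbf Z_n\|,\qquad\|\mathbf T_n''\|\le t\|\mathbf Z_{n+1}\|,\tag{8}$$
and the same inequalities hold in Frobenius norm. In particular,
$$\|\mathbf T_n\|\le t\delta(2+\delta)=\frac{\kappa-1}{2\kappa}<\frac12,$$
so (7) applies.

Replace $\boldsymbol\Theta_1$ and $\boldsymbol\Theta_{N+1}$ by zero and sum (7) over the frames. The trace terms cancel because $\mathbf S_n^{22}=\mathbf S_{n+1}^{11}$. With $\psi_n=\frac12\log\det(\mathbf I-\mathbf T_n)$, we obtain
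$$Nd_N\ge\sum_{n=2}^{N-1}\psi_n-M\log2.\tag{9}$$

**Step 3: The mean of the dual bound.** The matrix $\mathbf T_n'$ is known at time $n$, while $\mathbb E_n\mathbf T_n''=\mathbf0$. Let $\zeta=\mathbb E\|\mathbf Z_n\|_F^2$. Using $\mathbb E_{n-1}\mathbf Z_n=\mathbf 0$ and (8),
$$\mathbb E\,\mathrm{tr}\,\mathbf T_n=-\mathbb E\,\mathrm{tr}(\mathbf Y_n\boldsymbol\Theta_n)=-t\zeta,\qquad\mathbb E\|\mathbf T_n\|_F^2\le t^2(\kappa+1)\zeta.$$
For $|x|\le x_0<1$, we have $\log(1-x)\ge-x-x^2/(2(1-x_0))$. Taking $x_0=(\kappa-1)/(2\kappa)$ gives
$$\mathbb E\psi_n\ge\tfrac12(t-\kappa t^2)\zeta=\frac{\zeta}{8\kappa}.\tag{10}$$

To bound $\zeta$, write $\mathbf Z_n=\sum_m\eta_{mn}\mathbf r_m\mathbf r_m^\top$ with $\mathbf r_m=\hat v_{mn}^{1/2}\mathbf R_n^{-1/2}\mathbf p_m$. Let $\ell_m=\|\mathbf r_m\|^2$. Since $\hat{\mathbf Y}_n\preceq\mathbf R_n$, each $\ell_m$ is at most $1$. Moreover,
$$\sum_m\ell_m=\mathrm{tr}(\mathbf R_n^{-1}\hat{\mathbf Y}_n)=L-\hat e_n.$$
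The $\ell_m$ of any $B$ bins thus sum to at least $L-\hat e_n-(M-B)=B-L-\hat e_n$. By (A2), (A3), and Cauchy–Schwarz,
$$\mathbb E_{n-1}\|\mathbf Z_n\|_F^2=\sum_{m,m'}\mathbb E_{n-1}(\eta_{mn}\eta_{m'n})(\mathbf r_m^\top\mathbf r_{m'})^2\ge\frac{\sigma^2}{B}(B-L-\hat e_n)_+^2.$$
Jensen's inequality and (10) now yield
$$\mathbb E\psi_n\ge\frac{\sigma^2(B-L-\bar e)_+^2}{8B(1+\delta)^2}.\tag{11}$$

**Step 4: Uniformity in the transform.** As functions of $\boldsymbol\Phi$, both $\psi_n$ and $e_n^2$ are continuous and uniformly bounded on the compact orthogonal group. Averages of a stationary, ergodic, integrable sequence in a separable Banach space converge almost surely in norm [8]. We apply this in the space of continuous functions of $\boldsymbol\Phi$. By (6) and (9), the left side of (3) is then at least $\inf_{\boldsymbol\Phi}\Delta(\boldsymbol\Phi)$, where
$$\Delta(\boldsymbol\Phi)=\max\{\mathbb E\psi_n,\ \bar e^{\,2}/(16L)\}.$$

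For every $\boldsymbol\Phi$, inequality (11) gives
$$B-L\le(B-L-\bar e)_++\bar e\le\sqrt\Delta\,\Big(\frac{\sqrt{8B}\,(1+\delta)}{\sigma}+4\sqrt L\Big)\le\sqrt{8B\Delta}\;\frac{1+3\delta}{\sigma}.$$
The last step uses $L<B$ and $\sigma\le\delta$. Squaring proves (3). □

### C. Proof of Proposition 1

Let $J=B/(B-L)$. It suffices to treat $B=J$ and $L=J-1$. Indeed, a direct sum of $B-L$ independent copies with common activations multiplies both $d_N$ and the right side of (3) by $B-L$.

**The transform.** Write $\mathbf z_n=(\xi_n;\mathbf u_n)$ with $\xi_n\in\mathbb R$ and $\mathbf u_n\in\mathbb R^{J-2}$. In frame $n$, use the orthonormal coordinates
$$\mathbf s=\frac{\mathbf u_{n+1}+\mathbf u_n}{\sqrt2},\qquad\mathbf x=(\xi_n;\xi_{n+1};\mathbf d),\qquad\text{where }\ \mathbf d=\frac{\mathbf u_{n+1}-\mathbf u_n}{\sqrt2}.$$
Let $\mathbf O$ be a $J\times J$ orthogonal matrix whose first two columns are $(1,\dots,1)^\top/\sqrt J$ and $(1,-1,\dots,1,-1)^\top/\sqrt J$. The transform maps the frame to $(\mathbf{Ox};\mathbf s)$.

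**The model.** Give each entry of $\mathbf s$ a constant variance $\gamma$. Give the $k$-th entry of $\mathbf{Ox}$ the variance
$$h_{kn}=1+\tau\sum_{j\ge0}\rho^j\varepsilon_{k,n-j},\qquad\rho=1-\sqrt\tau,$$
where the $\varepsilon_{kn}$ are independent uniform signs and $\tau>0$ is small. Then $|h_{kn}-1|\le\sqrt\tau$, and (A1)–(A3) hold with $\sigma=\tau/(1+\sqrt\tau)$ and $\delta=\tau/(1-\sqrt\tau)$.

The model covariance of $\mathbf x$ is $\boldsymbol\Omega_n=\mathbf O^\top\mathrm{Diag}(h_{1n},\dots,h_{Jn})\mathbf O$. Its first two diagonal entries both equal $\mu_n=J^{-1}\sum_{k\le J}h_{kn}$.

**The signal.** In frame $n$, prescribe
$$\mathrm{Cov}(\mathbf x)=\tilde{\boldsymbol\Omega}_n=\boldsymbol\Omega_n+\tfrac12\mathrm{Diag}(\mu_{n-1}-\mu_n,\ \mu_{n+1}-\mu_n,\ 0,\dots,0),$$
$$\mathrm{Cov}(\mathbf s)=\gamma\mathbf I-\mathrm{Cov}(\mathbf d),\qquad\mathrm{Cov}(\mathbf s,\mathbf d)=\mathbf0,$$
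$$\mathrm{Cov}(\mathbf s,\xi_n)=\mathrm{Cov}(\mathbf d,\xi_n),\qquad\mathrm{Cov}(\mathbf s,\xi_{n+1})=-\mathrm{Cov}(\mathbf d,\xi_{n+1}).$$
For small $\tau$ and large $\gamma$, this covariance is positive definite. Both frames that contain $\mathbf z_n$ give it the covariance $\frac12\mathrm{Diag}(\mu_{n-1}+\mu_n,\gamma,\dots,\gamma)$. Lemma 1 therefore provides a signal.

**The gap.** After whitening by the model, the entries involving $\mathbf s$ differ from those of the identity by $O(\gamma^{-1/2})$, uniformly in $n$. As $\gamma\to\infty$, the gap of frame $n$ thus tends uniformly to
$$\mathrm{KL}(\tilde{\boldsymbol\Omega}_n|\boldsymbol\Omega_n)=\big(\tfrac14+O(\sqrt\tau)\big)\|\tilde{\boldsymbol\Omega}_n-\boldsymbol\Omega_n\|_F^2.$$
We have $\mathbb E(\mu_{n+1}-\mu_n)^2=2\tau^2/((1+\rho)J)$. Taking $\gamma$ large enough in terms of $\tau$, the ergodic theorem gives
$$\lim_Nd_N=\big(1+O(\sqrt\tau)\big)\frac{\tau^2}{8J}.$$
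The right side of (3) is also $(1+O(\sqrt\tau))\,\tau^2/(8J)$. Letting $\tau\to0$ completes the proof. □

### D. Proof of Proposition 2

Let $\epsilon_n=\mathbb E\|\mathbf z_n\|^2$, so that $E_n=\epsilon_n+\epsilon_{n+1}$. Consider $\boldsymbol\Phi=\mathbf I$ with the rank-two model that gives the two halves of frame $n$ the variances $\epsilon_n/L$ and $\epsilon_{n+1}/L$. If some $\epsilon_n$ vanishes, approaching this model shows that $c$ is unbounded below, and there is nothing to prove. Otherwise, with $b_n=(\epsilon_{n+1}-\epsilon_n)/E_n$, its cost $c_0$ satisfies
$$2c_0=\sum_n\big(M+M\log(E_n/M)+L\log(1-b_n^2)\big).$$
At any signed row permutation of $\bar{\boldsymbol\Phi}$, and for any factors,
$$2c\ge\sum_{m,n}(1+\log v_{mn})=\sum_n\big(M+M\log(E_n/M)-Mf_n\big).$$
Hence $2(c-c_0)\ge L\sum_nb_n^2-M\sum_nf_n$.

The shared block gives $(1+b_n)E_n=(1-b_{n+1})E_{n+1}$, that is, $b_nE_n+b_{n+1}E_{n+1}=E_{n+1}-E_n$. By Cauchy–Schwarz,
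$$b_n^2+b_{n+1}^2\ge\frac{(E_{n+1}-E_n)^2}{E_n^2+E_{n+1}^2}.$$
Summing and using (4), we get $\sum_nb_n^2>2\sum_nf_n$. Therefore $c>c_0$. □

### E. Proof of Theorem 3

If the $\boldsymbol\Sigma_n$ are jointly diagonalizable, they commute. The matrix spaces $\mathrm{span}\{\mathbf u\mathbf u'^*:\mathbf u\in U_j,\ \mathbf u'\in U_{j'}\}$ are in direct sum. The identity $\boldsymbol\Sigma_n\boldsymbol\Sigma_{n'}=\boldsymbol\Sigma_{n'}\boldsymbol\Sigma_n$ therefore holds term by term:
$$(\mathbf u_{jn}^*\mathbf u_{j'n'})\,\mathbf u_{jn}\mathbf u_{j'n'}^*=(\mathbf u_{jn'}^*\mathbf u_{j'n})\,\mathbf u_{jn'}\mathbf u_{j'n}^*.\tag{12}$$

For $j=j'$, both inner products are positive because the envelopes are. Hence $\mathbf u_{j,n+1}=\rho_{in}\mathbf u_{jn}$ for some $\rho_{in}>0$. This means that $g_i(t+L)=\rho_{in}g_i(t)$ throughout frame $n$. Consecutive frames share samples, so $\rho_{in}$ does not depend on $n$. This proves (i).

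For partials $j,j'$ of sources $i,i'$, equation (12) with $(n,n')=(1,2)$ now reduces to $(\rho_i^2-\rho_{i'}^2)\,\mathbf u_{j1}^*\mathbf u_{j'1}=0$. This proves (ii).

Conversely, assume (i) and (ii), and group the sources by their value of $\rho_i$. Then $\boldsymbol\Sigma_n=\sum_\rho\rho^{2(n-1)}\mathbf G_\rho$, where the $\mathbf G_\rho$ are real positive semi-definite matrices with mutually orthogonal ranges. One orthogonal transform diagonalizes them all. □

## References

[1] D. Fagot, H. Wendt, and C. Févotte, "Nonnegative matrix factorization with transform learning," in *Proc. ICASSP*, 2018, pp. 2431–2435.

[2] S. Zhang, E. Soubies, and C. Févotte, "On the identifiability of transform learning for non-negative matrix factorization," *IEEE Signal Process. Lett.*, vol. 27, 2020.

[3] S. Zhang, E. Soubies, and C. Févotte, "Leveraging joint-diagonalization in transform-learning NMF," *IEEE Trans. Signal Process.*, vol. 70, 2022, arXiv:2112.05664.

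[4] D. Griffin and J. Lim, "Signal estimation from modified short-time Fourier transform," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 32, no. 2, pp. 236–243, 1984.

[5] J. Le Roux and E. Vincent, "Consistent Wiener filtering for audio source separation," *IEEE Signal Process. Lett.*, vol. 20, no. 3, pp. 217–220, 2013.

[6] D. Kitamura and K. Yatabe, "Consistent independent low-rank matrix analysis for determined blind source separation," *EURASIP J. Adv. Signal Process.*, 2020, arXiv:2007.00274.

[7] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, vol. 58, pp. 109–124, 1984.

[8] R. Ranga Rao, "Relations between weak and uniform convergence of measures with applications," *Ann. Math. Statist.*, vol. 33, no. 2, pp. 659–680, 1962.
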